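\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Inverse iteration from the unit function:\\ tubes with a one-dimensional spectrum and\\ a lower bound for smooth domains with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inverse iteration with shift, started from $u\equiv1$, detects only those Dirichlet eigenvalues whose eigenspaces are not orthogonal to the constants, and its speed depends on the gaps between them. On balls and spherical shells there are $O(\sqrt\lambda)$ such eigenvalues below $\lambda$, as on an interval. Steinerberger and Venkatraman asked whether this property characterizes balls and shells. We show that it does not in any dimension $N\geqslant4$. Tubes around round two-dimensional spheres have it, and so do thin tubes around adjoint orbits of compact connected Lie groups of rank at least two. In the opposite direction, we prove that a smooth bounded planar domain which is not simply connected has the property only if it is a circular annulus. In every dimension, a smooth bounded domain with this property and with disconnected boundary must be the region between two parallel hypersurfaces.
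\end{abstract}

\section{Introduction}

In \cite{BEGM} Biezuner, Ercole, Giacchini and Martins studied the iteration
\begin{equation}
\phi_0=u\quad\text{and}\quad\left\{
\begin{array}{rll}
-(\Delta+\sigma)\phi_{n+1}&=\phi_n&\text{in }\Omega,\\
\phi_{n+1}&=0&\text{on }\partial\Omega,
\end{array}\right.\label{iteration}
\end{equation}
in a bounded domain $\Omega\subset\R^N$, where the shift $\sigma>0$ is not a Dirichlet eigenvalue. The eigenvalues whose eigenspaces are not orthogonal to $u$ form the \textit{spectrum of $u$}. Let $\lambda_u^\sigma$ and $\lambda_u^\tau$ be its nearest and second nearest elements to $\sigma$, and suppose that
\[
\varrho(\sigma):=\left|\frac{\lambda_u^\sigma-\sigma}{\lambda_u^\tau-\sigma}\right|<1.
\]
They proved that $(\lambda_u^\sigma-\sigma)^n\phi_n$ converges to an eigenfunction, in $L^2$ and uniformly, with error $O(\varrho(\sigma)^n)$.

This order is exact, because of the component of $u$ at $\lambda_u^\tau$. The room for improvement therefore lies in the size of $\varrho(\sigma)$: the fewer eigenvalues the spectrum of $u$ contains, the cruder the shifts can be. The numerical tests of \cite{BEGM} start from $u\equiv1$. On the disk only the radial eigenvalues then appear, and the method behaves as it does on an interval. Our purpose is to find out how far this favorable situation extends to other domains.

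Let $\cN(\mu)$ be the number of distinct eigenvalues not exceeding $\mu^2$ in the spectrum of the unit function. On balls and spherical shells,
\begin{equation}
\cN(\mu)=O(\mu).\label{onedim}
\end{equation}
Each eigenspace has an orthonormal basis in which at most one function has nonzero mean. Hence, by Weyl's law, (\ref{onedim}) says that in a suitable eigenbasis only $O(n^{1/N})$ of the first $n$ eigenfunctions have nonzero mean. Steinerberger and Venkatraman \cite{SV} proved that on a smooth domain at least $cn^{1/N}(\log n)^{-1/2}$ of them do. They posed the problem of whether a bounded connected domain satisfying (\ref{onedim}) has to be a ball or an annulus and, more generally, of what properties it must have.\footnote{See \cite[Section 1.4]{SV}. The problem is printed there with the words ``vanishing mean''. Its context shows that nonvanishing mean is intended.}

We answer the first question in the negative for every $N\geqslant4$. If $0<a<R$, the tube
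\[
\{(x,y)\in\R^3\times\R^{N-3}:(|x|-R)^2+|y|^2<a^2\}
\]
satisfies $\cN(\mu)=2a\mu/\pi+O(1)$ (Theorem \ref{sphere}). On it, as on the disk, there is a fixed $\delta>0$ such that knowing $\sqrt\lambda$ to within $\delta$ gives $\varrho(\sigma)\leqslant1/2$, for every $\lambda$ in the spectrum of the unit function. More generally, consider a $2m$-dimensional adjoint orbit of a compact connected Lie group of rank at least two. The tube of small radius $a$ around it satisfies $\cN(\mu)=(m+1)a\mu/\pi+O(1)$ (Theorem \ref{orbit}). Removing a thinner tube gives examples of (\ref{onedim}) with disconnected boundary.

We then prove lower bounds for $C^\infty$ domains with disconnected boundary. In any dimension,
\begin{equation}
\lim_{\mu\to\infty}\cN(\mu)/\mu=\infty\label{superlinear}
\end{equation}
unless $\Omega$ is the region between two parallel hypersurfaces (Theorem \ref{parallel}). In the plane, (\ref{superlinear}) holds unless $\Omega$ is bounded by two concentric circles (Theorem \ref{plane}). Thus, among smooth domains with disconnected boundary, the characterization proposed in \cite{SV} is true for $N=2$ and false for $N\geqslant4$. Whenever (\ref{superlinear}) holds, no fixed accuracy in $\sqrt\sigma$ is enough to select a typical eigenvalue by means of (\ref{iteration}). We do not settle the case $N=3$ or that of simply connected planar domains.

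The spectrum of the unit function also governs the heat content \cite{MM}. For a generic domain it is the whole Dirichlet spectrum, as shown in \cite{Boulard} and implicitly in \cite{CCG}. The closest rigidity results that we know assume that the heat flux produced by the unit initial temperature is constant along the boundary, which in $\R^N$ singles out the ball (see \cite{Savo}). Condition (\ref{onedim}) involves no such pointwise information. The classical tools that we use are credited where they appear.

Section \ref{notation} fixes the notation and relates $\cN$ to the choice of shifts. The examples are constructed in Section \ref{tubes}. In Section \ref{rays} we reduce the lower bound to parallel shells, for which a differential condition is derived in Section \ref{average}. This condition is solved in the plane in Section \ref{planar}. The remaining cases are discussed in Section \ref{final}.

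\section{The spectrum of the unit function\label{notation}}

From now on $\Omega\subset\R^N$, $N\geqslant2$, is a bounded connected open set with $C^\infty$ boundary. We denote by $A$ the operator $-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$, by $\|\cdot\|$ the $L^2$-norm, and by $d(x)$ the distance to $\partial\Omega$, which is smooth in a collar of the boundary. Grouping the Fourier series of the unit function by eigenspaces, we write
\begin{equation}
1=\sum_{j=1}^\infty e^j,\qquad Ae^j=\mu_j^2e^j,\qquad e^j\neq0,\qquad0<\mu_1<\mu_2<\cdots.\label{expansion}
\end{equation}
The sum is infinite because $1\notin H_0^1(\Omega)$, and $\cN(\mu)=\#\{j:\mu_j\leqslant\mu\}$. We call $\Omega$ \textit{sparse} if (\ref{superlinear}) fails, that is, if $\liminf_{\mu\to\infty}\cN(\mu)/\mu<\infty$.

\begin{proposition}\label{shifts}
Let $u\equiv1$ in (\ref{iteration}).
\begin{enumerate}
\item[(i)] If $g:=\inf_j(\mu_{j+1}-\mu_j)>0$, there is $\delta>0$ such that, for every $j$, the condition $|\sqrt\sigma-\mu_j|\leqslant\delta$ implies $\lambda_u^\sigma=\mu_j^2$ and $\varrho(\sigma)\leqslant1/2$.
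\item[(ii)] If $\Omega$ is not sparse, then for every $\delta>0$ there is a set of indices $j$ of density one for which $\lambda_u^\sigma=\mu_j^2$ implies $|\sqrt\sigma-\mu_j|<\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i) take $\delta=\min\{g/7,\mu_1/2\}$. Then $|\mu_j^2-\sigma|\leqslant3\delta\sqrt\sigma$, while $|\mu_i^2-\sigma|\geqslant6\delta\sqrt\sigma$ for $i\neq j$.

The implication in (ii) holds if both gaps adjacent to $\mu_j$ are smaller than $\delta$. Among the $\mu_j\leqslant\mu$ there are at most $2\mu/\delta+2=o(\cN(\mu))$ exceptions.
\end{proof}

The next estimates will be needed for the lower bounds.

\begin{lemma}
There is $C=C(\Omega)$ such that
\begin{align}
\sum_{|\mu_j-k|\leqslant1}\|e^j\|^2&\leqslant\frac{C}{k^2}&&(k\geqslant1),\label{window}\\
\sum_{|\mu_j-k|\geqslant L,\ \mu_j\geqslant L-1}\frac{\|e^j\|^2}{(\mu_j^2-k^2)^2}&\leqslant\frac{C}{Lk^4}&&(k\geqslant2,\ L\geqslant1).\label{tail}
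\end{align}
\end{lemma}

\begin{proof}
Let $h=\chi(d)\cos(kd)$, where $\chi$ is a smooth cutoff with small support and $\chi(0)=1$. Then $\|h\|\leqslant C$ and $\|(\Delta+k^2)h\|\leqslant Ck$. The function $1-h$ lies in the domain of $A$, and
\[
k^2=(\Delta+k^2)h-(A-k^2)(1-h).
\]
Apply the spectral projection of $\sqrt A$ onto $[k-1,k+1]$. The right-hand side then has norm $O(k)$, which gives (\ref{window}).

For $\mu_j\geqslant k/2$ we use $(\mu_j^2-k^2)^2\geqslant k^2(\mu_j-k)^2$ and sum (\ref{window}) over unit intervals. For $\mu_j<k/2$ we use $(\mu_j^2-k^2)^2\geqslant k^4/2$ together with $\sum_{\mu_j\geqslant L-1}\|e^j\|^2\leqslant C/L$, which also follows from (\ref{window}). This proves (\ref{tail}).
\end{proof}

\section{Tubes with a one-dimensional spectrum\label{tubes}}

In our examples a symmetry reduction turns the unit function into a harmonic polynomial on a ball of lower dimension. We begin with the spectrum of such a polynomial. Let $j_{\nu,k}$ be the $k$-th positive zero of the Bessel function $J_\nu$, $\nu\geqslant0$. We recall from \cite[Chapter XV]{Watson} that the positive zeros of $J_\nu$ and $J_{\nu+1}$ strictly interlace and that
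\begin{equation}
j_{\nu,k}=\left(k+\frac\nu2-\frac14\right)\pi+O(1/k).\label{mcmahon}
\end{equation}

\begin{lemma}\label{ball}
Let $p\geqslant2$ and $P=\sum_{l\in I}P_l$, where $I$ is finite and each $P_l$ is a nonzero homogeneous harmonic polynomial of degree $l$ on $\R^p$.
\begin{enumerate}
\item[(i)] In the ball $|h|<a$, the spectrum of $P$ consists exactly of the numbers $(j_{l+p/2-1,k}/a)^2$ with $l\in I$ and $k\geqslant1$.
\item[(ii)] In the shell $0<b<|h|<a$, the spectrum of $P$ has $O(\mu)$ elements below $\mu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spaces of functions $P_l(h)f(|h|)$ are mutually orthogonal and reduce the Dirichlet Laplacian. It acts on them by $f\mapsto f''+(2\nu+1)f'/|h|$, where $\nu=l+p/2-1$. In the shell these are finitely many regular Sturm--Liouville operators, which proves (ii). In the ball we have the Fourier--Bessel series
\[
P_l(h)=\sum_{k=1}^\infty\frac{2a^\nu}{j_{\nu,k}J_{\nu+1}(j_{\nu,k})}\,P_l(h)\,|h|^{-\nu}J_\nu(j_{\nu,k}|h|/a).
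\]
No coefficient vanishes, and terms with different $l$ cannot cancel because they are orthogonal. This proves (i).
\end{proof}

\subsection{Tubes around a two-dimensional sphere}

\begin{theorem}\label{sphere}
Let $N\geqslant4$ and $0<b<a<R$. For $(x,y)\in\R^3\times\R^{N-3}$ put $\rho=((|x|-R)^2+|y|^2)^{1/2}$.
\begin{enumerate}
\item[(i)] On $\Omega=\{\rho<a\}$, the numbers $\mu_j$ are exactly
\[
j_{N/2-2,k}/a\quad\text{and}\quad j_{N/2-1,k}/a,\qquad k\geqslant1.
\]
In particular, $\cN(\mu)=2a\mu/\pi+O(1)$ and $\inf_j(\mu_{j+1}-\mu_j)>0$.
\item[(ii)] On $\Omega=\{b<\rho<a\}$ we have $\cN(\mu)=O(\mu)$.
\end{enumerate}
Both domains are connected and have real analytic boundary. Neither is homeomorphic to a ball or to a spherical shell.
\end{theorem}

\begin{proof}
Put $s=|x|$ and $h=(s-R,y)\in\R^{N-2}$. Let $B$ be the ball $|h|<a$ in case (i) and the shell $b<|h|<a$ in case (ii). To a function $F(s,y)$ on $\Omega$, invariant under rotations of $x$, associate the function $\mathcal TF=sF$ on $B$. The volume element is $4\pi s^2\,ds\,dy$, and $s(F_{ss}+2F_s/s)=(sF)_{ss}$. Therefore
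\[
\|F\|_{L^2(\Omega)}^2=4\pi\|\mathcal TF\|_{L^2(B)}^2\quad\text{and}\quad\mathcal T\Delta F=\Delta\mathcal TF.
\]
The rotations commute with $A$ and fix the unit function, so they fix each $e^j$. Hence $\mathcal Te^j$ is a nonzero Dirichlet eigenfunction of $B$ with eigenvalue $\mu_j^2$, and (\ref{expansion}) becomes
\[
R+h_1=\sum_j\mathcal Te^j\quad\text{in }L^2(B).
\]
Thus $\{\mu_j^2\}$ is the spectrum of $R+h_1$ in $B$. Lemma \ref{ball}, with $p=N-2$ and $I=\{0,1\}$, gives (ii) and the list in (i). The rest of (i) follows from interlacing and (\ref{mcmahon}).

Finally, the two domains are homotopy equivalent to $S^2$ and to $S^2\times S^{N-3}$. Their second homology groups are nonzero, unlike those of a point and of $S^{N-1}$.
\end{proof}

For $N=4$, writing $|x|-R=\rho\cos\theta$, the spectral decomposition on the solid tube reads
\[
1=\frac2{|x|}\sum_{k=1}^\infty\left(\frac{R\,J_0(j_{0,k}\rho/a)}{j_{0,k}J_1(j_{0,k})}+\frac{a\,J_1(j_{1,k}\rho/a)\cos\theta}{j_{1,k}J_2(j_{1,k})}\right).
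\]
Note that the eigenvalues which appear do not depend on $R$.

\subsection{Tubes around adjoint orbits}

Let $G$ be a compact connected Lie group of dimension $N$ and rank $p$. Identify its Lie algebra $\mathfrak g$ with $\R^N$ by means of an invariant inner product. Let $\mathfrak t$ be a maximal abelian subalgebra and $\mathcal W$ the Weyl group. Let $\varpi$ be the product of the $M=(N-p)/2$ positive roots, regarded as real linear forms on $\mathfrak t$.

We use the following classical facts (see \cite{HC,Helgason}). Every adjoint orbit $\mathcal O$ meets $\mathfrak t$ in a single orbit $\mathcal WX_0$, with $X_0$ in the closed positive chamber. Its dimension is twice the number of positive roots which do not vanish at $X_0$. For invariant functions $F$, integrable and smooth respectively, the formulas of Weyl and Harish-Chandra state that
\begin{equation}
\int_{\mathfrak g}F=c\int_{\mathfrak t}F\varpi^2\quad(c>0),\qquad\varpi\,(\Delta F)|_{\mathfrak t}=\Delta_{\mathfrak t}(\varpi F|_{\mathfrak t}).\label{hc}
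\end{equation}
The second formula is valid on any invariant open set. With $F=1$ it shows that $\varpi$ is harmonic.

\begin{theorem}\label{orbit}
Let $p\geqslant2$, let $\mathcal O$ be an adjoint orbit of dimension $2m$, and let $\rho$ be the distance to $\mathcal O$. The following holds for all sufficiently small $a>0$.
\begin{enumerate}
\item[(i)] On $\Omega=\{\rho<a\}$, the numbers $\mu_j$ are exactly $j_{N/2-1-i,k}/a$ with $0\leqslant i\leqslant m$ and $k\geqslant1$. Moreover,
\[
\cN(\mu)=(m+1)a\mu/\pi+O(1).
\]
\item[(ii)] On $\Omega=\{b<\rho<a\}$, where $0<b<a$, we have $\cN(\mu)=O(\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The orbit is a compact connected submanifold of codimension at least $p\geqslant2$, so both sets are smooth and connected for small $a$. A point of $\mathcal O$ nearest to $X\in\mathfrak t$ commutes with $X$, and hence lies in $\mathfrak t$ if $X$ is regular. By continuity, $\rho(X)=\dist(X,\mathcal WX_0)$ on all of $\mathfrak t$. Thus, for small $a$, the set $\Omega\cap\mathfrak t$ consists of the images under $\mathcal W$ of a ball or shell $B$ centered at $X_0$, and distinct images have disjoint closures.

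By (\ref{hc}), the map $\mathcal TF=\varpi F|_B$ is a multiple of an $L^2$-isometry on invariant functions and intertwines the Laplacians. As in the preceding proof, $\{\mu_j^2\}$ is the spectrum of $\varpi$ in $B$. Now
\[
\varpi(X_0+h)=\prod_{\alpha>0}\big(\alpha(X_0)+\alpha(h)\big)=\sum_{l=M-m}^MP_l(h),
\]
where $P_l$ is homogeneous of degree $l$. Each $P_l$ is harmonic because $\varpi$ is, and it is nonzero because it is positive on the open positive chamber. Since $l+p/2-1=N/2-1-(M-l)$, Lemma \ref{ball} gives (ii) and the list in (i).

By a theorem of Siegel \cite{Siegel} (see \cite[\S15.28]{Watson}), $J_\nu$ and $J_{\nu+i}$ have no common positive zero when $\nu\geqslant0$ is rational and $i$ is a positive integer. The listed numbers are therefore distinct, and the count follows from (\ref{mcmahon}).
\end{proof}

In other words, the spectrum of the unit function on the solid tube is the union of the radial spectra of the balls of radius $a$ in dimensions $N,N-2,\ldots,N-2m$. Unitary groups give domains with the homotopy type of any complex projective space, Grassmannian or manifold of flags in $\C^n$.

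\section{Normal trajectories and parallel shells\label{rays}}

A \textit{normal trajectory} is a unit speed billiard trajectory which leaves a point $y\in\partial\Omega$ at time zero along the inner unit normal $\mathbf n(y)$. It is \textit{regular up to time $T$} if it meets the boundary finitely many times during $(0,T]$, always transversally.

The relation between averages of eigenfunctions and geodesics which return normally is familiar from Kuznecov sum formulas \cite{Zelditch,WX}. We combine it with a classical type of gap argument (compare \cite{Levinson}) in order to draw a conclusion about each individual trajectory.

We use the propagation of singularities under transversal reflection \cite[Section 24.2]{Hormander} in the following form. Let $W$ be locally square integrable on $\R\times\overline\Omega$, solve the wave equation in $\R\times\Omega$ and vanish for $t<0$. Suppose that the billiard ray traced backward from an interior point of $WF(W)$ reaches negative times after finitely many reflections, all transversal. Then at one of these reflections the tangential part of its covector belongs to the wave front set of $W|_{\R\times\partial\Omega}$.

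\begin{proposition}\label{return}
If $\Omega$ is sparse, there is $T>0$ such that every normal trajectory which is regular up to time $T$ meets $\partial\Omega$ orthogonally at some time in $(0,T]$.
\end{proposition}

\begin{proof}
\textit{Step 1: choice of frequencies.} There are $K>0$ and $t_n\to\infty$ with $\cN(3t_n)\leqslant Kt_n$. Put $C_0=7K$. Consider the set of $k$ for which some interval $[k-L,k+L]$ contains more than $C_0L$ of the points $\mu_j\leqslant3t_n$. By the Hardy--Littlewood maximal inequality, its measure is at most $6Kt_n/C_0<t_n$. Hence there is $k_n\in[t_n,2t_n]$ such that
\begin{equation}
\#\{j:|\mu_j-k_n|\leqslant L\}\leqslant C_0L\qquad(0<L\leqslant t_n).\label{good}
\end{equation}

Let $T=\pi C_0+5$, and suppose that the normal trajectory from $y_0$ is regular and has no orthogonal incidence during $(0,T]$. The same is then true during $(0,T-1]$ for all $y$ in a neighborhood $\Sigma$ of $y_0$ in $\partial\Omega$. Choose $\psi\in C^\infty(\overline\Omega)$ with $\psi\geqslant0$ and $\psi(y_0)>0$, supported on points of the collar with $d<1$ whose nearest boundary point lies in $\Sigma$.

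\textit{Step 2: a limit measure.} For $k=k_n$ define
\[
z_k=\psi\sin(kd),\qquad\omega_k=k\sum_j\langle z_k,e^j\rangle\,\delta_{\mu_j-k}.
\]
For fixed $L\geqslant1$, (\ref{window}) and the Cauchy--Schwarz inequality show that $|\omega_k|([-L,L])$ is bounded. To estimate the rest, note that $z_k$ lies in the domain of $A$ and that $(A-k^2)z_k=kg_k$, where
\[
g_k=-(2\nabla\psi\cdot\nabla d+\psi\Delta d)\cos(kd)-k^{-1}\Delta\psi\,\sin(kd).
\]
The functions $g_k$ are bounded in $L^2$ and tend weakly to zero, and
\[
k\langle z_k,e^j\rangle=\frac{k^2}{\mu_j^2-k^2}\langle g_k,e^j\rangle.
\]
So the finitely many terms with $\mu_j<L-1$ tend to zero. By (\ref{tail}), the other terms with $|\mu_j-k|\geqslant L$ have total variation at most $CL^{-1/2}$.

The measures $\omega_k$ are therefore bounded and tight. A subsequence converges, against bounded continuous functions, to a finite signed measure $\omega$. An integration by parts in the variable $d$ gives
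\[
\omega(\R)=\lim k\int_\Omega z_k\,dx=\int_{\partial\Omega}\psi\,dS>0.
\]
By (\ref{good}), the support of $\omega$ has at most $C_0L$ points in $(-L,L)$ for every $L>0$. In particular it does not contain $0$.

\textit{Step 3: a spectral gap.} We claim that
\begin{equation}
\int e^{it\xi}\,d\omega(\xi)=0\qquad(2<t<T-2).\label{gap}
\end{equation}
Let $\chi\in C_c^\infty(2,T-2)$ and $\widehat\chi(\xi)=\int\chi(t)e^{it\xi}dt$. Then
\[
\int\widehat\chi\,d\omega_k=\int_\Omega\psi\sin(kd)F_k\,dx,\qquad F_k=k\sum_j\widehat\chi(\mu_j-k)e^j,
\]
and we must show that this tends to zero. By (\ref{window}), $F_k$ is bounded in $L^2$. We may thus replace $\psi$ by an $L^2$-approximation $\widetilde\psi\in C_c^\infty(\Omega)$ supported in $\operatorname{supp}\psi$.

Put $U(t)=\cos(t\sqrt A)1$. Since $\widehat\chi$ decays rapidly,
\[
F_k=2k\int\chi(t)e^{-ikt}U(t)\,dt+o(1)\quad\text{in }L^2(\Omega).
\]
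It is then enough to prove that $\iint\chi\widetilde\psi\,e^{-ik(t\pm d)}U\,dx\,dt$ decays rapidly in $k$. This holds if $(t,x;1,\pm\nabla d(x))\notin WF(U)$ for $t\in\operatorname{supp}\chi$ and $x\in\operatorname{supp}\widetilde\psi$.

The function $W=\mathbf 1_{t>0}(1-U)$ solves the wave equation and has boundary trace $\mathbf 1_{t>0}$. The wave front set of this trace corresponds to orthogonal incidence at time zero. The backward ray from $(t,x;1,\pm\nabla d(x))$ runs along a normal trajectory issuing from $\Sigma$, possibly after one orthogonal reflection at elapsed time $d(x)<1$. It is transversal and has no other orthogonal incidence up to elapsed time $T-2$. As $2<t<T-2$, it reaches negative times without an orthogonal incidence at time zero. The propagation theorem now gives (\ref{gap}).

\textit{Step 4: Jensen's formula.} The function
\[
f(z)=\int\frac{e^{iT\xi/2}}{\xi-z}\,d\omega(\xi)
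\]
is meromorphic and not identically zero. Its poles are simple, and at most $C_0L$ of them lie in $|z|<L$. Writing $(\xi-z)^{-1}$ as a Laplace integral in each half-plane and using (\ref{gap}), we get
\[
|f(z)|\leqslant|\omega|(\R)\,\frac{e^{-(T/2-2)|\operatorname{Im}z|}}{|\operatorname{Im}z|}.
\]
Together with Jensen's formula this yields, for $L\geqslant1$,
\[
-C_0L-C\leqslant\frac1{2\pi}\int_0^{2\pi}\log|f(Le^{i\theta})|\,d\theta\leqslant-\frac{T-4}{\pi}L+C.
\]
Hence $T\leqslant\pi C_0+4$, a contradiction.
\end{proof}

We call $\Omega$ a \textit{parallel shell of width $w$} if, for some component $\Gamma$ of $\partial\Omega$, the map $X(y,r)=y+r\mathbf n(y)$ is a diffeomorphism from $\Gamma\times[0,w]$ onto $\overline\Omega$. The treatment of iterated orbits in the next proof is of the kind used for closed geodesics in \cite{GM}.

\begin{theorem}\label{parallel}
If $\Omega$ is sparse and $\partial\Omega$ is disconnected, then $\Omega$ is a parallel shell. In particular, (\ref{superlinear}) holds whenever $\partial\Omega$ has at least three components.
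\end{theorem}

\begin{proof}
Let $w$ be the least distance between two different components of $\partial\Omega$, attained by $\Gamma$ and $\Gamma'$. A segment of length $w$ from $\Gamma$ to $\Gamma'$ is orthogonal to both and, by minimality, contains no other boundary point. Its interior lies in $\Omega$, because $\Omega$ and $\Gamma'$ are on the same side of $\Gamma$. The set
\[
\Gamma_0=\{y\in\Gamma:\dist(y,\Gamma')=w\}
\]
is closed and nonempty. We show that it is open.

Let $y_0\in\Gamma_0$. Near the ends of the corresponding segment, write $\Gamma$ and $\Gamma'$ as graphs over its orthogonal hyperplane. Let $\ell(\xi,\xi')$ be the distance between the points with coordinates $\xi$ and $\xi'$. Its Hessian at the origin is positive semidefinite, with mixed block $-I/w$.

For $y$ close to $y_0$, the normal trajectory from $y$ is regular up to time $T$ and stays close to the segment. By Proposition \ref{return} it meets the boundary orthogonally after a bounded number of reflections, and then it retraces itself. Its reflection points thus form a sequence $\xi=(\xi_i)$ of period $2M$, where $M$ can be chosen independently of $y$, and $\xi\to0$ as $y\to y_0$. By the law of reflection, $\xi$ is a critical point of
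\[
\mathcal L(\xi)=\sum_{i\ \mathrm{even}}\big(\ell(\xi_i,\xi_{i-1})+\ell(\xi_i,\xi_{i+1})\big),\qquad i\in\mathbb Z/2M\mathbb Z.
\]
So is the shifted sequence $S\xi=(\xi_{i+2})$.

The form $D^2\mathcal L(0)$ is a sum of positive semidefinite forms. If $\eta$ is in its kernel, each pair $(\eta_i,\eta_{i\pm1})$ with $i$ even is in the kernel of $D^2\ell(0)$. Since the mixed block is invertible, either entry of such a pair determines the other, and so $S\eta=\eta$. The range of $S-I$ is orthogonal to the fixed vectors of $S$. Hence $D^2\mathcal L$ is positive definite on this range at the origin, and therefore near the origin. With $\eta=S\xi-\xi$ we have
\[
0=\big(\nabla\mathcal L(S\xi)-\nabla\mathcal L(\xi)\big)\cdot\eta=\int_0^1D^2\mathcal L(\xi+t\eta)[\eta,\eta]\,dt,
\]
so $\eta=0$ for $y$ close to $y_0$. Thus $\xi_2=\xi_0$, which means that the first chord is orthogonal to the boundary at both ends. Its length is then a function of $y$ with zero differential, equal to $w$ near $y_0$. This proves that $\Gamma_0=\Gamma$.

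It follows that $\dist(X(y,r),\Gamma)=r$ for $0\leqslant r\leqslant w$. For $r<w$, the point $y$ is the only nearest point of $\Gamma$, since otherwise a broken line of length $w$ would join $\Gamma$ to $\Gamma'$. For $r=w$, the map $X(\cdot,w)$ has the smooth left inverse $y'\mapsto y'+w\mathbf n(y')$. Hence $X$ is injective.

Let $\kappa_i$ be the eigenvalues of $d\mathbf n(y)$. The nearest point property gives $1+w\kappa_i\geqslant0$, and the left inverse excludes equality. So $1+r\kappa_i>0$ on $[0,w]$ and $X$ is an immersion. Finally, $X(\Gamma\times(0,w))$ is open and closed in $\Omega$, and is therefore all of $\Omega$.
\end{proof}

\section{The averaged operator of a parallel shell\label{average}}

On a parallel shell every normal trajectory is periodic, so Proposition \ref{return} gives no further information. We obtain a finer condition by averaging, as in the theory of eigenvalue clusters \cite{Weinstein}, in the coordinates customary for waveguides \cite{ES}.

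Rescale so that $w=1$. Write the volume element as $J(y,r)\,dy\,dr$, so that $J(y,0)=1$, and let $\Delta_r$ be the Laplace--Beltrami operator of $X(\Gamma,r)$. Then
\begin{equation}
J^{1/2}\Delta J^{-1/2}=\partial_r^2+B_r,\qquad B_r=J^{1/2}\Delta_rJ^{-1/2}-J^{-1/2}(J^{1/2})_{rr}.\label{Br}
\end{equation}
Each $B_r$ is symmetric in $L^2(\Gamma)$, and its second order coefficients form a positive definite matrix. The same holds for
\[
Q=\int_0^1B_r\,dr,
\]
which therefore has an orthonormal basis of smooth eigenfunctions. Put $J_1=J(\cdot,1)$.

\begin{proposition}\label{finite}
If a parallel shell of width one is sparse, there is a monic polynomial $q$ of positive degree such that $q(Q)1=q(Q)J_1^{1/2}=0$.
\end{proposition}

\begin{proof}
Let $Q\varphi=\zeta\varphi$. The function $\eta(\cdot,r)=\frac12\int_0^r(B_t-\zeta)\varphi\,dt$ vanishes at $r=0$ and $r=1$. Hence, for $k=\pi n$ with $n$ a positive integer,
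\[
z_k=J^{-1/2}\big(\varphi\sin kr+k^{-1}\eta\cos kr\big)
\]
lies in the domain of $A$. With $\sigma=k^2-\zeta$, formula (\ref{Br}) gives
\[
J^{1/2}(\Delta+\sigma)z_k=k^{-1}\big(\eta_{rr}+(B_r-\zeta)\eta\big)\cos kr,
\]
so that $\|(A-\sigma)z_k\|=O(1/k)$. Integrating by parts in $r$, we also find
\begin{equation}
k\int_\Omega z_k\,dx=\int_\Gamma\varphi\,\big(1-(-1)^nJ_1^{1/2}\big)\,dy+o(1).\label{mean}
\end{equation}

Fix $\varepsilon>0$. If $k$ is large and no $\mu_j^2$ lies within $\varepsilon$ of $\sigma$, then (\ref{window}) and (\ref{tail}), with $L=1$, imply
\[
\left|\int_\Omega z_k\,dx\right|\leqslant\|(A-\sigma)z_k\|\left(\sum_j\frac{\|e^j\|^2}{(\mu_j^2-\sigma)^2}\right)^{1/2}\leqslant\frac{C_\varepsilon}{k^2}.
\]
Suppose that the integral over $\Gamma$ in (\ref{mean}) is nonzero for a given parity of $n$. It follows that, for all large $n$ of that parity, some $\mu_j^2$ lies within $\varepsilon$ of $\pi^2n^2-\zeta$.

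If this happens for $M$ different values of $\zeta$ and one parity, then $\liminf\cN(\mu)/\mu\geqslant M/(2\pi)$. Since $\Omega$ is sparse, both functions $1\pm J_1^{1/2}$ are finite sums of eigenfunctions of $Q$, and the result follows.
\end{proof}

As a first application, we show that the two-dimensional sphere is exceptional among round spheres of codimension two. In particular, the hollow torus of $\R^3$ is not sparse.

\begin{corollary}\label{torus}
Let $m\geqslant1$ and $0<b<a<R$. The domain
\[
\{(x,y)\in\R^{m+1}\times\R:b^2<(|x|-R)^2+y^2<a^2\}
\]
is sparse if and only if $m=2$.
\end{corollary}

\begin{proof}
The case $m=2$ is Theorem \ref{sphere}(ii). Let $m\neq2$ and rescale so that $a-b=1$. Use polar coordinates in which $|x|=s_\rho:=R+\rho\cos\theta$ and $y=\rho\sin\theta$. On functions of $(\rho,\theta)$, conjugation by $(s_\rho^m\rho)^{1/2}$ turns $\Delta$ into
\[
\partial_\rho^2+\rho^{-2}\left(\partial_\theta^2+\frac14\right)-\frac{m(m-2)}{4s_\rho^2}.
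\]
Taking $\Gamma=\{\rho=b\}$, we obtain on functions of $\theta$
\[
\widetilde Q:=s_b^{m/2}Qs_b^{-m/2}=\frac1{ab}\left(\partial_\theta^2+\frac14\right)-\frac{m(m-2)}{4s_as_b}.
\]
If the domain were sparse, we would have $q(\widetilde Q)s_b^{m/2}=0$. Continue this identity analytically along $\theta=\pi+it$, $t\geqslant0$, up to the simple zero of $s_a$. There $s_b$ is still positive, and by induction $\widetilde Q^ls_b^{m/2}$ has a pole of order exactly $2l-1$ for every $l\geqslant1$. The leading term of $q$ cannot be cancelled, which is a contradiction.
\end{proof}

\section{The lower bound in the plane\label{planar}}

In the plane, Proposition \ref{finite} gives two nonlinear ordinary differential equations for the curvature of $\Gamma$. Their order is unknown, so we need an argument which works for all orders at once. As in Painlev\'e analysis, we reduce the question to scale invariant solutions.

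Such solutions are supplied by the next lemma. It is a weighted form of the known principle that subvarieties invariant under a one-dimensional foliation of projective space meet its singular set (for curves see \cite{Jouanolou,EK}). We include a proof, which follows Bott's vanishing argument \cite{Bott}.

\begin{lemma}\label{cone}
Let $\C^*$ act on $\C^n$ by $t\cdot z=(t^{w_i}z_i)$, with positive integers $w_i$, and let $E=\sum w_iz_i\partial_{z_i}$. Let $D=\sum D_i\partial_{z_i}$ be a polynomial vector field with $D_i(t\cdot z)=t^{w_i+1}D_i(z)$. Suppose that an algebraic set $Y$ contains a nonzero point and is invariant under the action and under the local flow of $D$. Then $D(z)=cE(z)$ for some $z\in Y\setminus\{0\}$ and $c\in\C$.
\end{lemma}

\begin{proof}
We may take $Y$ minimal with these properties. Its singular locus is invariant too, and so is contained in $\{0\}$. Let $Y^*$ be a connected component of the complex manifold $Y\setminus\{0\}$, of dimension $p+1$. Both fields are tangent to $Y^*$, and $E$ does not vanish there. Suppose that they are linearly independent at every point of $Y^*$, so that $p\geqslant1$.

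Let $M$ be a common multiple of the weights, and put
\[
h=\Big(\sum|z_i|^{2M/w_i}\Big)^{1/M},\qquad\vartheta_0=\partial\log h.
\]
Since $h(t\cdot z)=|t|^2h(z)$, the form $\vartheta_0$ is invariant and $\vartheta_0(E)=1$. Equip $Y^*$ with the invariant metric $\sum h^{-w_i}|dz_i|^2$. Let $\vartheta_1$ be the $(1,0)$-form which equals $1$ on $E$ and vanishes on $D$ and on the orthogonal complement of $\{E,D\}$. It is smooth, and it is invariant because the action preserves the line field $\C D$.

Put $\vartheta_s=\vartheta_0+s(\vartheta_1-\vartheta_0)$. By Cartan's formula, the contractions of $d\vartheta_s$ with $E$ and $\overline E$ vanish. The set $\Sigma=Y^*\cap\{h=1\}$ is a closed oriented manifold of dimension $2p+1$. For
\[
I(s)=\int_\Sigma\vartheta_s\wedge(d\vartheta_s)^p,
\]
Stokes' theorem gives $I'(s)=(p+1)\int_\Sigma(\vartheta_1-\vartheta_0)\wedge(d\vartheta_s)^p$. This integrand vanishes, since its contraction with the nowhere zero tangent field $i(E-\overline E)$ does. Hence $I(0)=I(1)$.

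At each point $d\vartheta_s$ is a form on the $p$-dimensional complex space $TY^*/\C E$, with no $(0,2)$ part. Therefore $(d\vartheta_s)^p=(\overline\partial\vartheta_s)^p$. As $D$ is holomorphic, its contraction with $\overline\partial\vartheta_1$ is $-\overline\partial(\vartheta_1(D))=0$. Since $D$ is nonzero in the quotient, $I(1)=0$.

On the other hand, $-i\,d\vartheta_0$ is a positive multiple of the pullback of the Fubini--Study form by $z\mapsto[z_i^{M/w_i}]$. The fibers of this map are finite unions of orbits, so its generic rank on $Y^*$ is $p$. Thus $-i\,d\vartheta_0$ is semipositive on $TY^*/\C E$, and positive at some point of $\Sigma$. This gives $I(0)\neq0$, a contradiction.
\end{proof}

\begin{lemma}\label{ode}
Let $v$ be a smooth real function on an interval, and let
\begin{equation}
H=\frac{d^2}{ds^2}-\frac{(v')^2}{12}+\sinh^2v.\label{H}
\end{equation}
If $q(H)e^{v/2}=q(H)e^{-v/2}=0$ for a monic polynomial $q$ of degree $m\geqslant1$, then $v$ is constant.
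\end{lemma}

\begin{proof}
\textit{Step 1: passage to a homogeneous system.} Introduce variables $y_\pm$ of weight $1$, standing for $e^{\pm v}$, and $x_j$ of weight $j\geqslant1$, standing for $v^{(j)}$. Let $\partial$ be the derivation with $\partial y_\pm=\pm x_1y_\pm$ and $\partial x_j=x_{j+1}$, and put
\[
H_\pm=\left(\partial\pm\frac{x_1}2\right)^2-\frac{x_1^2}{12}+\frac{y_+^2+y_-^2}4.
\]
The hypothesis says that the polynomials $P_\pm=q(H_\pm-\frac12)1$ vanish along $v$. Their parts of highest weight are $P_\pm^0=H_\pm^m1$, of weight $2m$. Both $P_\pm$ and $P_\pm^0$ have the form $\pm x_{2m}/2$ plus a polynomial in
\[
z=(y_+,y_-,x_1,\ldots,x_{2m-1})\in\C^{2m+1}.
\]
In particular, $F=P_++P_-$ and $F^0=P_+^0+P_-^0$ depend only on $z$.

Let $\mathcal D$ and $D$ be the vector fields on $\C^{2m+1}$ which agree with $\partial$ on all coordinates but the last, and satisfy
\[
\mathcal Dx_{2m-1}=x_{2m}-2P_+,\qquad Dx_{2m-1}=x_{2m}-2P_+^0.
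\]
The function $v$ defines a trajectory of $\mathcal D$ contained in
\[
Z=\{y_+y_-=1,\ \mathcal D^jF=0\text{ for all }j\geqslant0\}.
\]

Suppose that $v$ is not constant. Then $Z$ is an infinite complex algebraic set, and hence is unbounded. Choose $z_n\in Z$ and $t_n\to0$ such that $t_n\cdot z_n$ converges to a nonzero point. The monomials of $\mathcal D^jF$ have weight at most $2m+j$, and those of that weight add up to $D^jF^0$. So the limit lies in
\[
Y=\{y_+y_-=0,\ D^jF^0=0\text{ for all }j\geqslant0\}.
\]
These equations generate a weighted homogeneous ideal which is stable under $D$. Therefore Lemma \ref{cone} applies, and $D(z)=cE(z)$ at some nonzero $z\in Y$.

\textit{Step 2: there is no scale invariant solution.} The trajectory of $D$ through $z$ is $\tau\cdot z$, where $\tau=(1-cs)^{-1}$. It stays in $Y$, so $P_+^0$ and $P_-^0$ both vanish along it, with $x_{2m}=x_{2m-1}'$. Write
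\[
x_1=2\beta\tau,\qquad y_\pm=b_\pm\tau,\qquad\gamma=(b_+^2+b_-^2)/4.
\]
From $y_+y_-=0$ and $y_\pm'=\pm x_1y_\pm$ we get
\begin{equation}
b_+b_-=0,\qquad b_\pm(c\mp2\beta)=0.\label{constraints}
\end{equation}
Since $\tau'=c\tau^2$, we have
\[
H_\pm\tau^l=\Phi(lc\pm\beta)\,\tau^{l+2},\qquad\Phi(r)=r(r+c)+\gamma-\frac{\beta^2}3.
\]
The equations $H_\pm^m1=0$ thus give integers $i,j\geqslant0$ such that $r_1=2ic+\beta$ and $r_2=2jc-\beta$ are roots of $\Phi$.

If $c=0$, then $\gamma+2\beta^2/3=0$, while $\gamma\beta=0$ by (\ref{constraints}). Hence $\beta=\gamma=0$.

If $c\neq0$, then $r_1+r_2=2(i+j)c$ differs from the sum $-c$ of the two roots of $\Phi$. So $r_1=r_2$, that is, $\beta=(j-i)c$. This excludes $c=\pm2\beta$, and (\ref{constraints}) gives $\gamma=0$. The equation $\Phi(r_1)=0$ now reads
\[
(i+j)(i+j+1)=\frac{(j-i)^2}3,
\]
which forces $i=j=0$. Again $\beta=\gamma=0$.

In both cases $b_+=b_-=0$, and $x_1$ vanishes together with its derivatives. Thus $z=0$, a contradiction.
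\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{plane}
Let $\Omega\subset\R^2$ be a bounded connected domain with $C^\infty$ boundary which is not simply connected.
\begin{enumerate}
\item[(i)] If $\Omega$ is bounded by two concentric circles, then $\cN(\mu)=O(\mu)$.
\item[(ii)] In every other case, $\cN(\mu)/\mu\to\infty$, and the conclusion of Proposition \ref{shifts}(ii) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{ball}(ii) with $P=1$.

For (ii), suppose that $\Omega$ is sparse. Its boundary is disconnected, so by Theorem \ref{parallel} it is a parallel shell, which we rescale to width one. Let $y$ be arc length on $\Gamma$. Then $J=1+r\kappa(y)>0$, where $\kappa$ is the signed curvature, and $\Delta_r=J^{-1}\partial_yJ^{-1}\partial_y$. From (\ref{Br}),
\begin{align*}
B_r&=\partial_yJ^{-2}\partial_y-\frac{J_{yy}}{2J^3}+\frac{5J_y^2}{4J^4}+\frac{\kappa^2}{4J^2}\\
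&=\partial_yJ^{-2}\partial_y+\frac{(J^{-2})_{yy}}4-\frac{r^2\kappa_y^2}{4J^4}+\frac{\kappa^2}{4J^2}.
\end{align*}
Put $\alpha=(1+\kappa)^{-1}$. Then $\int_0^1J^{-2}dr=\alpha$, $\int_0^1r^2J^{-4}dr=\alpha^3/3$ and $\alpha_y=-\kappa_y\alpha^2$, whence
\[
Q=\partial_y\alpha\partial_y+\frac{\alpha_{yy}}4-\frac{\alpha_y^2}{12\alpha}+\frac{\kappa^2\alpha}4.
\]
In the variable $s$ defined by $ds=\alpha^{-1/2}dy$, the Liouville transformation reads
\[
\alpha^{1/4}(\partial_y\alpha\partial_y)\alpha^{-1/4}=\partial_s^2-\frac{\alpha_{yy}}4+\frac{\alpha_y^2}{16\alpha}.
\]
Write $1+\kappa=e^{2v}$. Then $\alpha_y^2/\alpha=4v_s^2$ and $\kappa^2\alpha/4=\sinh^2v$. It follows that $e^{-v/2}Qe^{v/2}$ is the operator $H$ of (\ref{H}).

Since $J_1^{1/2}=e^v$, Proposition \ref{finite} gives $q(H)e^{-v/2}=q(H)e^{v/2}=0$. By Lemma \ref{ode}, $\kappa$ is constant. Hence $\Gamma$ is a circle and $\Omega$ is bounded by two concentric circles.
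\end{proof}

\section{Final comments\label{final}}

Our statements about (\ref{iteration}) refer to exact arithmetic. As observed in \cite{BEGM}, rounding errors can bring in eigenvalues from outside the spectrum of the starting function.

The problem of \cite{SV} is not decided here in dimension three. For smooth domains with disconnected boundary it is reduced to parallel shells satisfying the condition of Proposition \ref{finite}, and Corollary \ref{torus} removes the most obvious candidate. In the plane we have not treated simply connected domains or boundaries which are not smooth. Our proof of (\ref{superlinear}) also gives no rate of growth.

All the examples of Section \ref{tubes} are bounded by level sets of the distance to an adjoint orbit. Balls and spherical shells belong to the same family, with an orbit reduced to a point. It would be interesting to know whether every smooth sparse domain is of this form.

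\end{document}
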